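# One D-FACTS Device per Block Generically Suffices for Multi-stage Moving Target Defense against Constant Attacks in Lossless AC Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-stage moving target defense (MMTD) exposes a constant false data injection (FDI) attack by running several D-FACTS settings in succession. In the DC model, its best detection capability requires devices on a spanning tree, apart from the single-line cuts. We show that this requirement comes from the linearization. We consider lossless AC grids with fixed voltage magnitudes, no parallel lines, angle differences below $90^\circ$, steady injections and a noiseless flow meter on every line. For almost all reactances, injections and settings, one device anywhere in each 2-connected block detects every constant attack that is not confined to single-line cuts. No smaller deployment does so. Moreover, $\max\{\kappa,2\}+1$ stages suffice, where $\kappa$ is the optimal number of stages in the DC model with a device on every line. Any fixed schedule with fewer than $\kappa$ stages fails for almost all injections, and with one device $\kappa$ stages can fail on an open set of parameters. Finally, we show that without a spanning tree deployment the worst-case relative residual vanishes as the angle differences tend to zero.

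## I. Introduction

FDI attacks alter grid measurements in a way that agrees with the network equations, and so escape bad data detection (BDD) [1]. Moving target defense (MTD) changes these equations by adjusting line reactances with distributed flexible AC transmission system (D-FACTS) devices. Wang *et al.* [2] proposed MMTD, which applies several settings within a short interval while the attack stays unchanged. Take a grid with $n+1$ buses and $m_{sc}$ single-line cuts (bridges). They showed that, in the DC model, MMTD can detect all attacks except those on the single-line cuts. Reaching this supremum has two costs.

1) **The number of devices grows with the grid.** The deployment must contain a spanning tree less the single-line cuts, which is $n-m_{sc}$ lines [2, Corollary 2]. For the IEEE 118-bus system this means 108 devices.

2) **Every stage takes time.** The grid is away from its economic setting until the last stage ends. A saving in devices is therefore of little use if it multiplies the number of stages.

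This paper determines how far the first cost falls when the sine in the power flow equation is kept, and bounds the effect on the second. A device redirects power throughout its 2-connected block, and the incremental reactance of a line depends on the power it carries. Hence one device perturbs every line of its block. It does so through a single control, so it is not evident that this can replace independent devices. The contributions are as follows, all in the noiseless, lossless model of Section II.

- We prove that, for almost all parameters, the minimum deployment is exactly one device per block. A 2-connected grid needs one device instead of $n$, and its location is arbitrary. The result is not restricted to small attacks.
- We prove that this deployment needs at most $\max\{\kappa,2\}+1$ stages, where $\kappa$ is the DC optimum under full deployment. For example, one device and three stages generically suffice for a 3-connected grid of any size.
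- We give limits on further improvement: a lower bound of $\kappa$ stages for fixed schedules, an example in which the extra stage is needed, and an upper bound on the residual under sparse deployment.

Section II gives the model and related work. Section III explains the idea on three buses. Section IV proves the deployment theorem. Section V treats implementation and its limits, Section VI gives examples, and Section VII concludes.

## II. Preliminaries

### A. FDI Attacks in the Lossless AC Model

The grid is a connected simple graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n+1$ buses, $m$ oriented lines and at least one cycle. A *block* is a maximal 2-connected subgraph with at least three buses. Each line is a single-line cut or belongs to exactly one block.

Let $\mathbf A\in\mathbb R^{m\times n}$ be the incidence matrix without the reference bus, with rows $\mathbf A_l$. Let $\mathbf G\in\mathbb R^{(m-n)\times m}$ be a loop matrix, so that $\ker\mathbf G=\operatorname{col}\mathbf A$. Write $b_l=1/x_l>0$, with the fixed voltage magnitudes absorbed into $b_l$. For bus angles $\boldsymbol\theta$, the angle differences, flows and injections are
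$$\boldsymbol\delta=\mathbf A\boldsymbol\theta,\qquad z_l=b_l\sin\delta_l,\qquad \mathbf p=\mathbf A^{\mathsf T}\mathbf z. \tag{1}$$
We write $\mathbf z=\mathbf h_{\mathbf b}(\boldsymbol\theta)$. Both true and estimated states lie in
$$\Theta=\{\boldsymbol\theta:\ |\delta_l|<\pi/2\text{ for all }l\}.$$
Every flow is measured without noise. An attack $\mathbf a$ thus passes BDD exactly when $\mathbf z+\mathbf a\in\mathbf h_{\mathbf b}(\Theta)$.

Define
$$w_l=b_l\cos\delta_l,\qquad \mathbf J=\mathbf A^{\mathsf T}\operatorname{diag}(\mathbf w)\mathbf A=\partial\mathbf p/\partial\boldsymbol\theta .$$
The matrix $\mathbf J$ is positive definite on the convex set $\Theta$. Therefore $(\mathbf b,\mathbf p)$ determines at most one state in $\Theta$. This state exists on an open set of parameters and depends analytically on them.

### B. Multi-stage Moving Target Defense

A $k$-stage MMTD starts from $\mathbf b_0$ and applies $\mathbf b_1,\dots,\mathbf b_k$. These vectors differ only on the set $\mathbb K_D$ of lines with devices. The injection $\mathbf p$ stays fixed during the stages, and so does the attack, as in [2]. The scenario is *feasible* if every stage $i$ has a state $\boldsymbol\theta_i\in\Theta$. We denote its flows by $\mathbf z_i$.

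**Definition 1.** An attack $\mathbf a$ is *undetectable* if $\mathbf z_i+\mathbf a\in\mathbf h_{\mathbf b_i}(\Theta)$ for $i=0,\dots,k$. The MMTD *reaches the supremum* if every undetectable attack vanishes outside the single-line cuts.

Small attacks on single-line cuts are always undetectable, because such lines enter no loop equation.

**Definition 2.** A tuple of numbers is *generic* if it is algebraically independent over $\mathbb Q$. A scenario is generic if this holds for the tuple formed by $\mathbf p$, the $b_l$ with $l\notin\mathbb K_D$, and the $k+1$ settings of every device.

The nongeneric scenarios have Lebesgue measure zero.

### C. Related Work

In the DC model, Zhang *et al.* [3] showed that a complete one-stage MTD needs $m\ge2n$ and perturbed lines covering all buses. Li *et al.* [4] obtained a spanning tree deployment condition. Wang *et al.* [2] removed the condition $m\ge 2n$ by using several stages, while the spanning tree remained necessary. They also simulated their DC design in an AC model.

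AC attacks are known to depend on the operating state [5]. Liu *et al.* [6] approximated the residual of MTD in AC systems. Xu *et al.* [7] designed robust MTD for an AC model linearized at an operating state, with devices touching every bus that lies on a loop. Li *et al.* [8] described the nonlinear loop equations and their linearization from the attacker's side. To our knowledge, no earlier work proves full detection with a number of devices that is independent of the size of a block.

Two proof ideas have precedents elsewhere. Bhela *et al.* [9] coupled power flow problems through constant loads to study local identifiability under inverter probing. Our use of generic points to exclude distant solutions follows the approach of Connelly [10] in rigidity theory, and is related to Sontag's counting of experiments [11].

## III. Basic Idea of Single-device MMTD

### A. Case Study

Consider a triangle with cyclically oriented lines $1,2,e$ and one device on $e$. Let the attacker alter lines 1 and 2 only. In the DC model, the attack passes if
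$$a_1/b_1+a_2/b_2=0.$$
This equation does not involve the device. In model (1), its counterpart to first order in $\mathbf a$ is
$$\frac{a_1}{\sqrt{b_1^2-z_1^2}}+\frac{a_2}{\sqrt{b_2^2-z_2^2}}=0 .$$
Changing $b_e$ adds a loop flow to $z_1$ and $z_2$, and in general changes the ratio of the two coefficients.

A first-order argument is not enough, however. Suppose $b_1=b_2$. The difference $z_1-z_2$ is fixed by the injection at the common bus, so
$$\mathbf a=(z_2-z_1,\ z_1-z_2,\ 0) \tag{2}$$
is a constant attack. It exchanges the two flows, and it passes BDD for every setting of $b_e$. Some assumption on the parameters is therefore unavoidable.

### B. Framework

The problem separates over blocks. Route $\mathbf p$ on a spanning tree. Every flow with injection $\mathbf p$ differs from this routing by circulations within the blocks. So each block and each single-line cut sees fixed net injections, and together these are obtained from $\mathbf p$ by an invertible rational linear map. The loop equations also separate. Thus an attack is undetectable exactly when its restriction to each block and each single-line cut is, and a generic scenario is generic on each block.

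Two questions remain for a single block.

1) After how many stages do the linearized loop equations have full rank?

2) Can distant solutions such as (2) survive for generic parameters?

## IV. Detection Capability of Single-device MMTD

### A. The Composite Matrix and the DC Benchmark

Linearizing the loop equations of all stages gives the composite matrix
$$\mathbf L_k=\begin{bmatrix}\mathbf G\operatorname{diag}(\mathbf w_0)^{-1}\\ \vdots\\ \mathbf G\operatorname{diag}(\mathbf w_k)^{-1}\end{bmatrix}.$$
With $\mathbf w_i=\mathbf b_i$, this is the matrix of [2], whose kernel is the DC attack space.

**Definition 3.** A set of lines is *removable* if the grid stays connected after its deletion. Let $\kappa$ be the least $k$ such that the lines other than single-line cuts can be partitioned into $k+1$ removable sets.

A set is removable exactly when its columns in $\mathbf G$ are independent. The value of $\kappa$ is the maximum of its values on the blocks.

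Edmonds' theorem [12] states that a family of vectors splits into $k+1$ independent sets if and only if every subfamily $\mathbb S$ satisfies $|\mathbb S|\le(k+1)\operatorname{rank}\mathbb S$. Such a partition, and hence $\kappa$, can be found in polynomial time. The next lemma is a direct application.

**Lemma 1.** If $k<\kappa$, then $\operatorname{rank}\mathbf L_k<m-m_{sc}$ for all nonzero weights. In the DC model with full deployment, the least number of stages that reaches the supremum is $\kappa$.

*Proof.* If $k<\kappa$, some set $\mathbb S$ without single-line cuts has $|\mathbb S|>(k+1)\operatorname{rank}\mathbf G_{\mathbb S}$. Its columns in $\mathbf L_k$ are dependent, and the columns of single-line cuts are zero.

Conversely, take a partition $\mathbb S_0,\dots,\mathbb S_\kappa$, and perturb exactly $\mathbb S_i$ in DC stage $i\ge1$. Subtracting the equations of stage 0 from those of stage $i$ gives $\mathbf a=0$ on $\mathbb S_i$. Stage 0 then gives $\mathbf a=0$ on $\mathbb S_0$. ∎

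### B. The Power Flow Curve of One Device

In Sections IV-B to IV-D, $\mathcal G$ is 2-connected and $\mathbb K_D=\{e\}$. Write $t=b_e$ and $\boldsymbol\beta=(b_l)_{l\ne e}$. The reference bus and the line orientations may be chosen freely.

We allow complex parameters and angles as a proof device. Let
$$\mathcal X=\{(\mathbf b,\boldsymbol\theta)\}=(\mathbb C^*)^m\times(\mathbb C/2\pi\mathbb Z)^n .$$
This is an irreducible algebraic variety with coordinates $b_l$ and $\exp(\iota\theta_v)$, where $\iota=\sqrt{-1}$. Equation (1) defines a map
$$\Pi:\mathcal X\to\mathcal P=(\mathbb C^*)^{m-1}\times\mathbb C^n,\qquad (\mathbf b,\boldsymbol\theta)\mapsto(\boldsymbol\beta,\mathbf p).$$

On $\mathcal X^\circ=\{\det\mathbf J\neq0\}$, the functions $(\boldsymbol\beta,\mathbf p,t)$ are local coordinates. So the fiber $\Gamma_{\boldsymbol\beta,\mathbf p}$ of $\Pi$ in $\mathcal X^\circ$ is a smooth curve with local coordinate $t$.

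Let $\mathcal Y_k$ consist of the $(k+1)$-tuples of points of $\mathcal X^\circ$ with a common image under $\Pi$. It is smooth of pure dimension $m+n+k$, with local coordinates $(\boldsymbol\beta,\mathbf p,t_0,\dots,t_k)$. Every feasible scenario gives a point of $\mathcal Y_k$. The varieties $\mathcal X,\mathcal P,\mathcal Y_k$ and the map $\Pi$ are defined over the field $\overline{\mathbb Q}$ of algebraic numbers.

**Lemma 2.** Every $\mathcal Y_k$ is irreducible. For generic $(\boldsymbol\beta,\mathbf p)$, so is $\Gamma_{\boldsymbol\beta,\mathbf p}$.

*Proof.* We begin with $\mathcal Y_1$. Its projections to $\mathcal X^\circ$ are open maps, so we may restrict to the dense open set where $\sin\delta_{0,e}\ne0$. Divide this set into strata according to
$$\mathbb U=\{l\ne e:\ \sin\delta_{0,l}=\sin\delta_{1,l}\}.$$
Let $\operatorname{rk}$ denote the rank of a set of rows of $\mathbf A$.

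Each $l\in\mathbb U$ satisfies $\mathbf A_l(\boldsymbol\theta_1-\boldsymbol\theta_0)\equiv0$ or $\mathbf A_l(\boldsymbol\theta_1+\boldsymbol\theta_0)\equiv\pi$ modulo $2\pi$. The difference and the sum are independent local coordinates, and rank is subadditive. Hence the angle pairs of the stratum form a set of dimension at most $2n-\operatorname{rk}\mathbb U$.

For fixed angles, $\mathbf A^{\mathsf T}(\mathbf z_1-\mathbf z_0)=0$ is a linear system of rank $\operatorname{rk}(\mathcal E\setminus\mathbb U)$ in the $m+1$ unknowns $(\boldsymbol\beta,t_0,t_1)$. So the stratum has dimension at most
$$2n+m+1-\operatorname{rk}\mathbb U-\operatorname{rk}(\mathcal E\setminus\mathbb U).$$
If $\mathbb U\neq\varnothing$, 2-connectivity makes the sum of the two ranks at least $n+1$. The stratum then has smaller dimension than $\mathcal Y_1$. The stratum with $\mathbb U=\varnothing$ is an open subset of a vector bundle over an irreducible base. Since $\mathcal Y_1$ has pure dimension, it is irreducible.

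Let $F\subset K$ be the function fields of $\mathcal P$ and $\mathcal X$ over $\overline{\mathbb Q}$. By the above, $K\otimes_FK$ has no nontrivial idempotent. A proper finite extension $F'\subset K$ of $F$ would supply one in $F'\otimes_FF'$. Thus $F$ is algebraically closed in $K$, which means that the generic fiber of $\Pi$ is geometrically irreducible. Its powers are then irreducible too. Every component of $\mathcal Y_k$ dominates $\mathcal P$, because the projection is open. Hence $\mathcal Y_k$ is irreducible. ∎

### C. Rank of the Composite Matrix

By Lemma 2, one complex point of full rank proves full rank for all generic scenarios. We will approach a limit in which the lines of a removable set $\mathbb S_i$ have angle $\pi/2$ in stage $i$. These sets must be chosen so that no other line is forced to have zero cosine.

For a spanning tree $\mathbb T$ and a line $j\notin\mathbb T$, let $P_j$ be the tree path between the ends of $j$.

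**Lemma 3.** Let $k\ge\max\{\kappa,2\}$. There are a spanning tree $\mathbb T\not\ni e$ and a partition of $\mathbb T$ into removable sets $\mathbb S_1,\dots,\mathbb S_k$, possibly empty, with the following property. If $P_j$ lies in one $\mathbb S_i$, then $j\ne e$ and $P_j$ has exactly two lines.

*Proof.* Partition $\mathcal E$ into $k+1$ removable sets, and choose $\mathbb T$ disjoint from the set containing $e$. Then $\mathbb T$ has a partition into $k$ removable sets.

Root $\mathbb T$ at an end of $e$. Give each tree line the preferred index 1 or 2 according to the parity of its depth. Among the partitions of $\mathbb T$ into $k$ removable sets, choose one in which the most lines have their preferred index.

Suppose $P_j\subseteq\mathbb S_i$ contains a line $l$ that prefers $i'\ne i$. The connected graph $\mathcal G-\mathbb S_{i'}$ contains the cycle $P_j+j$, so it stays connected when $l$ is deleted. Moving $l$ to $\mathbb S_{i'}$ then improves the partition, a contradiction.

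Thus all lines of such a path prefer the same index. Two consecutive lines of a path do so only if they descend from a common parent. Since $\mathcal G$ is simple, $P_j$ has at least two lines, so it consists of exactly two such lines. The path $P_e$ starts at the root and is not of this form. ∎

**Lemma 4.** If $k\ge\max\{\kappa,2\}$, some point of $\mathcal Y_k$ has all $w_{i,l}\ne0$ and $\operatorname{rank}\mathbf L_k=m$.

*Proof.* Take the tree and partition of Lemma 3, with the root as reference bus. Put $\mathbb S_0=\varnothing$, and write $\chi(l)=i$ for $l\in\mathbb S_i$.

*Step 1: Ear decomposition.* By 2-connectivity, the fundamental cycles can be ordered so that the first contains $e$ and each later one shares a line with an earlier one. Let $\mathcal H_q$ be the union of the first $q$ cycles. Its tree lines form a subtree spanning $\mathcal H_q$.

For $q\ge2$, the new fundamental path meets the previous subtree in a subpath with at least one line. So the new lines form a path $Q_q$, called an *ear*. It has distinct ends in $\mathcal H_{q-1}$, new interior buses and exactly one non-tree line. We regard the first cycle as an ear $Q_1$ from the root to itself. Orient the lines along their ears.

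*Step 2: Limit angles.* Write $\Delta_i(u,v)=\theta_{i,u}-\theta_{i,v}$. We construct complex angles for all stages, one ear at a time, with three properties.

- **(a)** Every tree line has $\delta_{\chi(l),l}=\pi/2$.
- **(b)** For distinct buses $u,v$, we have $\Delta_i(u,v)\pm\Delta_{i'}(u,v)\notin\pi\mathbb Z$ whenever $i\ne i'$. Also $2\Delta_i(u,v)\notin\pi\mathbb Z$, unless the tree path from $u$ to $v$ lies in $\mathbb S_i$.
- **(c)** Each ear has numbers $c_i$, $\zeta_l$ and $\bar b_l\neq0$, with the $\bar b_l^{\,2}$ distinct, such that $\bar b_l\sin\delta_{i,l}=c_i+\zeta_l$ for all its lines and all stages. For $l=e$, a stage-dependent number $t_i$ takes the place of $\bar b_e$.

Let the ear $Q_q$, $q\ge 2$, run from $u$ to $v$, with $r$ tree lines and non-tree line $j$. By (b), the numbers
$$c_i^0=\sin\big(\Delta_i(u,v)-r\pi/2\big)$$
are distinct. For $\mathbf c$ near $\mathbf c^0$, choose holomorphic roots $s_{i,l}=\sqrt{c_i-c_{\chi(l)}}$, with $s_{\chi(l),l}=0$. Give each new tree line a small parameter $\eta_l$, and set
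$$\delta_{i,l}=\frac\pi2-2\arcsin(\eta_ls_{i,l}),\qquad \delta_{i,j}=\Delta_i(u,v)-\sum_{l\in Q_q\setminus\{j\}}\delta_{i,l}. \tag{3}$$
This gives (a).

At $\boldsymbol\eta=0$, the equations $c_i=\sin\delta_{i,j}$ read $\mathbf c=\mathbf c^0$. By the implicit function theorem, they have a holomorphic solution $\mathbf c(\boldsymbol\eta)$. From (3),
$$\sin\delta_{i,l}=1-2\eta_l^2\,(c_i-c_{\chi(l)}).$$
So (c) holds for almost all small $\boldsymbol\eta$, with $\bar b_l=-1/(2\eta_l^2)$ and $\bar b_j=1$.

For $Q_1$, use (3) with $\Delta_i=0$ and any fixed distinct numbers $c_i$. We choose the $t_i$ below.

To verify (b), let $g=\Delta_i\pm\Delta_{i'}$ be an expression that must avoid $\pi\mathbb Z$, where $i=i'$ with the plus sign is included. Its tree path consists of an old subpath, possibly empty, and new lines. At $\boldsymbol\eta=0$, the new lines contribute a multiple of $\pi$. If the old contribution is outside $\pi\mathbb Z$, every small $\boldsymbol\eta$ works.

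Otherwise, by induction, the old subpath is empty, or $i=i'$ and it lies in $\mathbb S_i$. In both cases the path has a new line $l$ with $s_{i,l}\pm s_{i',l}\neq0$. For $i\ne i'$ any new line will do, since the squares of the two roots differ. For $i=i'$, take a new line outside $\mathbb S_i$. Then $\partial g/\partial\eta_l\ne0$ at $\boldsymbol\eta=0$, so almost every small $\boldsymbol\eta$ works.

By (b) and Lemma 3, $\sin\delta_{i,e}\neq0$. Set $t_i=(c_i+\zeta_e)/\sin\delta_{i,e}$ with $\zeta_e$ large. This completes (c) for $Q_1$.

The resulting angles satisfy
$$\cos\delta_{i,l}=0\iff l\in\mathbb S_i. \tag{4}$$
Indeed, (a) and (b) cover every case except a non-tree line with $P_l\subseteq\mathbb S_i$. That path has two lines, so $\delta_{i,l}\in\pi\mathbb Z$ and its cosine is $\pm1$.

*Step 3: The ear equations have isolated solutions.* By (c), the net outflow $\bar p_v$ along an ear at an interior bus $v$ is the same in every stage. Fix a stage and the end angles of an ear. Its interior balance equations say that $\bar b_l\sin\delta_l=c+\zeta_l$ for some $c$, with $\sum_l\delta_l$ fixed.

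Suppose there were a curve of solutions. Then $c$ would vary along it, and differentiating the sum would give the identity
$$\sum_l\pm\big(\bar b_l^{\,2}-(c+\zeta_l)^2\big)^{-1/2}=0 .$$
These quadratics are squarefree and pairwise nonproportional, because the $\bar b_l^{\,2}$ are nonzero and distinct. They lie in distinct square classes of $\mathbb C(c)$, so their square roots are linearly independent over $\mathbb C(c)$. This is a contradiction. Taking the ears in order, each $\boldsymbol\theta_i$ is an isolated solution of the system of all ear equations.

*Step 4: Approximation within $\mathcal Y_k$.* Set $b_l=\varepsilon^{q-1}\bar b_l$ on $Q_q$, with $b_e=t_i$ in stage $i$. Set $p_v=\varepsilon^{q-1}\bar p_v$ at each interior bus of $Q_q$, and divide its balance equation by $\varepsilon^{q-1}$. All other lines at this bus belong to later ears. The resulting $n$ equations are therefore holomorphic in $(\boldsymbol\theta,\varepsilon)$, and at $\varepsilon=0$ they are the ear equations.

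An isolated zero of a holomorphic map $\mathbb C^n\to\mathbb C^n$ has positive local degree, so it persists under small perturbations [13, Ch. 5]. Take $\varepsilon\ne0$ small. By Sard's theorem, an arbitrarily small change makes $\bar{\mathbf p}$ a regular value for all $k+1$ stages. We obtain points of $\mathcal Y_k$ whose angles tend to those of Step 2. The projections of $\mathcal Y_k$ are open, so a further arbitrarily small change makes all cosines nonzero.

*Step 5: The limit matrix.* Multiply each tree column $l$ of $\mathbf L_k$ by $w_{\chi(l),l}$, and each non-tree column $l\ne e$ by $b_l$. By (4), the scaled matrices converge. In the limit, tree column $l$ equals column $l$ of $\mathbf G$ in stage $\chi(l)$, and is zero in the other stages. Each non-tree column is, in every stage, a nonzero multiple of the corresponding column of $\mathbf G$.

Consider a vector in the kernel of the limit. Stage 0 forces it to vanish on the removable set $\mathcal E\setminus\mathbb T$. Stage $i$ then forces it to vanish on the removable set $\mathbb S_i$. Thus the limit has rank $m$, and so do the matrices close to it. ∎

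### D. Attacks of Arbitrary Size

An attack that passes at every setting translates one power flow curve into another. We exclude this by showing that the curve itself marks where $z_l=\pm b_l$.

**Definition 4.** A *critical value* of $z_l$ on $\Gamma_{\boldsymbol\beta,\mathbf p}$ is its value at a point where $dz_l/dt=0$. A line $l$ is *contractible* if the contraction $\mathcal G/l$ has a connected cycle matroid, that is, any two of its lines lie on a common cycle.

Since $\dim\mathcal P=\dim\mathcal X-1$, a fiber of $\Pi$ over a generic point misses every subvariety of $\mathcal X$ that is defined over $\overline{\mathbb Q}$ and has codimension at least two. In particular, at most one $\cos\delta_j$ vanishes at any point of this fiber. By generic smoothness, $d\Pi$ is also surjective at every point of the fiber.

**Lemma 5.** Let $(\boldsymbol\beta,\mathbf p)$ be generic and let $l\ne e$ be contractible. Then $b_l$ and $-b_l$ are critical values of $z_l$. No other ordered pair of critical values has difference $2b_l$.

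*Proof.* Put $\mathbf R=\mathbf A\mathbf J^{-1}\mathbf A^{\mathsf T}$. Differentiating (1) gives
$$\partial z_l=w_l\mathbf A_l\mathbf J^{-1}\partial\mathbf p+\sin\delta_l\,\partial b_l-w_l\sum_jR_{lj}\sin\delta_j\,\partial b_j. \tag{5}$$
Along the curve,
$$d\delta_l/dt=-R_{le}\sin\delta_e,\qquad dz_l/dt=-w_lR_{le}\sin\delta_e. \tag{6}$$

*Two polynomials.* Let $D_{lj}=R_{lj}\det\mathbf J$, which is a polynomial in $\mathbf w$. Row and column operations on
$$D_{le}=-\det\begin{bmatrix}\mathbf J&\mathbf A_e^{\mathsf T}\\ \mathbf A_l&0\end{bmatrix}$$
show that it involves neither $w_l$ nor $w_e$. To see that it is nonzero, take a connected spanning subgraph whose only cycle $C$ contains $l$ and $e$. With weight 1 on this subgraph and 0 elsewhere, $R_{le}=\pm1/|C|$.

By the matrix-tree theorem, $D_{ll}$ is the spanning tree polynomial of $\mathcal G/l$. It has degree one in each of its variables. A factorization would therefore separate the variables and disconnect the cycle matroid, so $D_{ll}$ is irreducible. It involves $w_e$, and hence does not divide $D_{le}$.

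It follows that the set
$$\{D_{ll}=0,\quad D_{le}\sin\delta_e=0\} \tag{7}$$
has codimension at least two in $\mathcal X$. Where no cosine vanishes, this holds because $(\mathbf w,\boldsymbol\theta)$ are coordinates and the two functions are coprime. On a component of $\{\cos\delta_j=0\}$, the function $D_{ll}$ is not identically zero, because some spanning tree of $\mathcal G/l$ avoids $j$. So our fiber misses (7).

*Existence.* Fix a sign. The hypersurface $\delta_l=\pm\pi/2$ contains a point with $\det\mathbf J\ne0$ and $D_{le}\sin\delta_e\ne0$, since $\mathcal G-l$ is connected and $D_{le}$ does not involve $w_l$. By (6), the fiber through this point crosses the hypersurface transversally, and so do nearby fibers.

The image under $\Pi$ of the part of the hypersurface in $\mathcal X^\circ$ thus contains an open set. It is constructible over $\overline{\mathbb Q}$, so it contains every generic point. On the hypersurface, $w_l=0$ and $z_l=\pm b_l$. Hence these values are critical.

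*Uniqueness.* Let $\xi_+,\xi_-$ be critical points with
$$z_l(\xi_+)-z_l(\xi_-)=2b_l. \tag{8}$$
They lie on the hypersurface $w_lD_{le}\sin\delta_e=0$, whose dimension is $\dim\mathcal P$. So their coordinates are algebraic over $\overline{\mathbb Q}(\boldsymbol\beta,\mathbf p)$. The partial derivatives of this rational function field extend to its algebraic closure. Formula (5) remains valid for them, with $\partial\theta_v$ defined as $-\iota\exp(-\iota\theta_v)\,\partial\exp(\iota\theta_v)$.

At a critical point, the term $j=e$ in (5) vanishes by (6). Put $\lambda=w_lR_{ll}$. The derivation with $\partial\mathbf p=\mathbf A_l^{\mathsf T}$ and $\partial\boldsymbol\beta=0$ gives $\partial z_l=\lambda$. Applied to (8), it shows that $\lambda(\xi_+)=\lambda(\xi_-)$.

The derivation $\partial/\partial b_l$ gives $\partial z_l=(1-\lambda)z_l/b_l$. Applied to (8), it shows that $2(1-\lambda)=2$. So $\lambda=0$.

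Both points therefore satisfy $w_lD_{ll}=0$ and $w_lD_{le}\sin\delta_e=0$. They are outside (7), so $w_l=0$ and $z_l\in\{b_l,-b_l\}$ at both. By (8), $z_l(\xi_\pm)=\pm b_l$. ∎

**Lemma 6.** Let $(\boldsymbol\beta,\mathbf p)$ and $(\boldsymbol\beta,\mathbf p')$ each be generic, with curves $\Gamma$ and $\Gamma'$. Suppose the image of $\Gamma$ under $(t,\mathbf z+\mathbf a)$ and the image of $\Gamma'$ under $(t,\mathbf z)$ have the same Zariski closure. Then $a_l=0$ for every contractible $l\neq e$.

*Proof.* Let $\mathbf z(t)$ be the holomorphic flow near a point of $\Gamma$ with $t=t_*$. We show that $\mathbf z(t)+\mathbf a$ is the flow near a point of $\Gamma'$.

By Lemma 2, the common closure is an irreducible curve, and the image of $\Gamma'$ omits only finitely many of its points. So for $t\neq t_*$ near $t_*$, some point of $\Gamma'$ has setting $t$ and flow $\mathbf z(t)+\mathbf a$. The sines of its angle differences stay bounded. Along a sequence $t\to t_*$, these points therefore converge to some $\xi'\in\Pi^{-1}(\boldsymbol\beta,\mathbf p')$.

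At most one cosine vanishes at $\xi'$. Choose a spanning tree on which none vanishes, and invert the sine locally on its lines. This gives a holomorphic state $\boldsymbol\theta'(t)$ through $\xi'$ that agrees with the tail of the sequence. By the identity theorem, its flow is $\mathbf z(t)+\mathbf a$ on all lines, and its injection is $\mathbf p'$.

Differentiation at $\xi'$ gives
$$\mathbf J\,d\boldsymbol\theta'/dt+\mathbf A_e^{\mathsf T}\sin\delta'_e=0.$$
Surjectivity of $d\Pi$ says that $[\,\mathbf J\ \ \mathbf A_e^{\mathsf T}\sin\delta'_e\,]$ has rank $n$. The last column lies in the range of $\mathbf J$, so $\mathbf J$ is nonsingular and $\xi'\in\Gamma'$.

Thus adding $a_l$ to a critical value on $\Gamma$ gives a critical value on $\Gamma'$. By Lemma 5 for $\Gamma$, both $b_l+a_l$ and $-b_l+a_l$ are critical on $\Gamma'$. By Lemma 5 for $\Gamma'$, $a_l=0$. ∎

### E. D-FACTS Deployment Condition for the Supremum

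We return to an arbitrary grid in the model of Section II.

**Theorem 1.** Let $\mathbb K_D$ consist of one arbitrary line from each block, and let $k\ge\max\{\kappa,2\}+1$. Then every feasible generic $k$-stage scenario reaches the supremum. Conversely, if a deployment misses a block, no feasible scenario reaches it.

*Proof.* (Sufficiency): By Section III-B, we may assume that $\mathcal G$ is 2-connected. Put $k_0=\max\{\kappa,2\}$ and $N=m+n+k_0$.

Let $\mathbf a$ be undetectable. The states that explain $\mathbf z_i+\mathbf a$ all have injection $\mathbf p'=\mathbf p+\mathbf A^{\mathsf T}\mathbf a$. So stages $0,\dots,k_0$ give a true point $y$ and a false point $y'$ of $\mathcal Y_{k_0}$. These have the same image under
$$\Psi=(\boldsymbol\beta,\ t_0,\dots,t_{k_0},\ \mathbf z_1-\mathbf z_0,\dots,\mathbf z_{k_0}-\mathbf z_0).$$

We first show that the false injection is generic. A tangent vector in $\ker d\Psi$ changes every $\mathbf z_i$ by the same vector
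$$\boldsymbol\alpha=\operatorname{diag}(\mathbf w_i)\mathbf A\,d\boldsymbol\theta_i .$$
At the point of Lemma 4, this gives $\mathbf L_{k_0}\boldsymbol\alpha=0$. Then $\boldsymbol\alpha=0$ and all $d\boldsymbol\theta_i=0$. Hence the image of $\Psi$ has dimension $N$.

The point $y$ has transcendence degree $N$ over $\overline{\mathbb Q}$. By Lemma 2, it is a generic point of $\mathcal Y_{k_0}$, so $\Psi(y)$ also has transcendence degree $N$. Since $\Psi(y')=\Psi(y)$ and $\dim\mathcal Y_{k_0}=N$, the fields generated over $\overline{\mathbb Q}$ by $y$, $y'$ and $\Psi(y)$ have the same algebraic closure $\mathbb F\subset\mathbb C$.

A nonsingular solution of (1) is algebraic over its parameters. So $y'$ is algebraic over the $N$ numbers $(\boldsymbol\beta,\mathbf p',t_0,\dots,t_{k_0})$, which must therefore be algebraically independent. In particular, $(\boldsymbol\beta,\mathbf p')$ is generic. Likewise, $\mathbb F$ is the algebraic closure of $\overline{\mathbb Q}(\boldsymbol\beta,\mathbf p,t_0,\dots,t_{k_0})$. It contains the entries of $\mathbf a$ and $\mathbf p'$, but not $t_{k_0+1}$.

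Now use the last stage. The two closures in Lemma 6 are irreducible curves defined over $\mathbb F$. Both contain the point
$$(t_{k_0+1},\ \mathbf z_{k_0+1}+\mathbf a).$$
If they were distinct, their intersection would be finite and its points would have coordinates in $\mathbb F$. So they coincide, and $a_l=0$ for every contractible $l\ne e$.

These lines contain a spanning tree. To see this, take a minimal 2-connected spanning subgraph $\mathcal H$. Tutte's theorem [14, Theorem 4.3.1] states that, for each element of a connected matroid, its deletion or its contraction is connected. By minimality, every line of $\mathcal H$ is contractible in $\mathcal H$. It is then contractible in $\mathcal G$, because the additional lines do not become self-loops. Finally, $\mathcal H-e$ is connected.

The sine is injective on $(-\pi/2,\pi/2)$. So the true and false angle differences of stage 0 agree on a spanning tree. The two states are then equal, and $\mathbf a=0$.

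(Necessity): A block without a device has the same reactances and injections in all stages, and hence the same flows. Choose any other state of this block with angle differences below $\pi/2$. Let $\mathbf a$ be the resulting flow difference on the block, and zero elsewhere. This nonzero attack passes every stage. ∎

**Corollary 1.** For generic parameters, the minimum number of devices that reaches the supremum equals the number of blocks. If $\mathcal G$ is 2-connected and 3-edge-connected, every feasible generic scenario with one device and three stages detects every nonzero constant attack.

*Proof.* Only $\kappa\le2$ remains to be checked, and we use Jaeger's argument [15]. Doubling every line gives a 6-edge-connected graph. By the Nash-Williams–Tutte theorem, it has three edge-disjoint spanning trees. Each original line is avoided by at least one of them, so their complements are three removable sets covering $\mathcal E$. ∎

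## V. Implementation and Its Limits

### A. Strategy

Theorem 1 requires no search over settings.

1. Place one device in each block.
2. Compute $\kappa$ by matroid partition.
3. For each of $\max\{\kappa,2\}+1$ stages, draw every setting independently and uniformly from a small interval around its initial value.

If the initial state lies in $\Theta$, all sufficiently small intervals preserve feasibility. By Fubini's theorem, for almost every feasible $(\mathbf b_0,\mathbf p)$, this strategy reaches the supremum with probability one. The guarantee holds even if the attacker knows all the settings before choosing the constant vector $\mathbf a$.

### B. Lower Bounds on the Number of Stages

**Theorem 2.**

(i) Fix any deployment and any settings $\mathbf b_0,\dots,\mathbf b_k$ with $k<\kappa$. For almost every feasible $\mathbf p$, the MMTD does not reach the supremum.

(ii) For the triangle with one device, $\kappa=2$, and two stages fail on a nonempty open set of feasible scenarios. Thus the bound in Theorem 1 cannot be lowered by one for all grids.

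*Proof.* (i) Restrict to a block whose value of $\kappa$ exceeds $k$, and let $n$ refer to this block. On the open set of feasible injections, consider the analytic map
$$\Phi(\mathbf p)=\big(\mathbf z_i(\mathbf p)-\mathbf z_0(\mathbf p)\big)_{i=1}^k .$$
The map $\boldsymbol\alpha\mapsto\mathbf A^{\mathsf T}\boldsymbol\alpha$ is an isomorphism from $\ker\mathbf L_k$ to $\ker d\Phi$. Indeed, $\boldsymbol\alpha\in\ker\mathbf L_k$ means that $\boldsymbol\alpha=\operatorname{diag}(\mathbf w_i)\mathbf A\boldsymbol\phi_i$ for some $\boldsymbol\phi_i$ in each stage. Equivalently, $\boldsymbol\alpha$ is the flow response of every stage to the injection change $\mathbf A^{\mathsf T}\boldsymbol\alpha=\mathbf J_i\boldsymbol\phi_i$.

By Lemma 1, $d\Phi$ has rank below $n$ everywhere. Its rank is locally constant outside a null set. There, the constant rank theorem gives some $\mathbf p'\ne\mathbf p$ with $\Phi(\mathbf p')=\Phi(\mathbf p)$. The attack $\mathbf z_0(\mathbf p')-\mathbf z_0(\mathbf p)$ is nonzero and undetectable.

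(ii) A removable set of the triangle has at most one line, so $\kappa=2$. Let lines 1 and 2 have $b_1=b_2=1$, and consider the flows
$$z_1=c+0.1,\qquad z_2=c-0.1,\qquad z_e=c-0.2,\qquad 0<c<0.2 .$$
They have a common injection. They are feasible with $\delta_e=-\arcsin z_1-\arcsin z_2$ and $t=z_e/\sin\delta_e>0$.

As $c\to0.2$, the function $1/w_e=\tan\delta_e/z_e$ is unbounded. The functions $1/w_1$ and $1/w_2$ are bounded and not proportional. So these three functions are linearly independent, and some three values of $c$ give $\operatorname{rank}\mathbf L_2=3$.

Attack (2) produces a false injection $\mathbf p'\neq\mathbf p$. Its composite matrix is $\mathbf L_2$ with two columns exchanged, so it also has rank 3. Each $\mathbf z_i-\mathbf z_0$ is a single loop flow. Hence $\Phi$ takes values in a two-dimensional space and is locally invertible at $\mathbf p'$. By the implicit function theorem, the second solution of $\Phi(\mathbf p')=\Phi(\mathbf p)$ persists under all small changes of the reactances, the injection and the settings. ∎

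### C. The Residual under Sparse Deployment

Theorem 1 makes the residual nonzero, but it does not make it large. Define the residual of stage $i$ as
$$r_i=\inf_{\boldsymbol\theta\in\Theta}\|\mathbf z_i+\mathbf a-\mathbf h_{\mathbf b_i}(\boldsymbol\theta)\|_2 .$$

**Theorem 3.** Suppose that $\mathbb K_D$ and the single-line cuts together contain no spanning tree. Suppose also that $|\delta_{i,l}|<\gamma<\pi/2$ and $|\delta_{i,l}-\delta_{0,l}|\le\sigma$ for all $i,l$. Then some nonzero attack vanishes on the single-line cuts and satisfies
$$r_i\le\sigma\tan\gamma\,\|\mathbf a\|_2\qquad\text{in every stage.}$$

*Proof.* Some cut contains neither a device nor a single-line cut. Shift all angles on one side by $\varphi\neq0$, small enough that all angle differences stay below $\gamma$ in absolute value. In stage $i$, the flow on a cut line changes by
$$a_l^{(i)}=\pm2b_l\sin(\varphi/2)\cos(\delta_{i,l}\pm\varphi/2),$$
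and the other flows do not change. Take $\mathbf a=\mathbf a^{(0)}$. The cosines for stages $i$ and $0$ differ by at most $\sigma\sin\gamma$, and each is at least $\cos\gamma$. Hence
$$r_i\le\|\mathbf a-\mathbf a^{(i)}\|_2\le\sigma\tan\gamma\,\|\mathbf a\|_2 .\qquad∎$$

## VI. Examples and Discussion

Table I compares the DC requirements with Theorem 1. The AC entries are proved for generic parameters on the stated topologies. They are not simulations of the published line data.

**Table I. Devices and stages for reaching the supremum**

| Topology | DC devices needed | DC stages needed ($\kappa$) | AC devices needed | AC stages sufficient |
|---|---|---|---|---|
| Triangle | 2 | 2 | 1 | 3 |
| Ring with $n+1$ buses | $n$ | $n$ | 1 | $n+1$ |
| IEEE 14-bus | 12 | 2 | 1 | 3 |
| Any 3-connected grid | $n$ | 1 or 2 | 1 | 3 |

The 14-bus topology consists of the single-line cut 7–8 and one block with 19 lines. A removable set has at most $m-n=7$ lines, so $\kappa\ge2$. The following removable sets show equality:

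- {1–2, 2–3, 4–5, 4–7, 6–11, 6–12, 9–14};
- {1–5, 2–5, 3–4, 5–6, 7–9, 10–11, 12–13};
- {2–4, 4–9, 6–13, 9–10, 13–14}.

Theorem 3 shows why spanning trees remain relevant under noise. With angle differences below $15^\circ$ and changes of at most $1^\circ$, some attack leaves a residual below $0.5\%$ of its size in each stage. In this model, a spanning tree is generically unnecessary for exact detection. It is necessary for a relative residual that stays bounded away from zero as the angle differences tend to zero.

## VII. Conclusion and Future Work

For generic lossless AC grids with noiseless measurements and constant attacks, the minimum MMTD deployment falls from $n-m_{sc}$ devices to exactly one per block. When $\kappa\ge2$, this costs at most one stage more than the DC optimum with a device on every line. The triangle shows that this extra stage can be necessary.

For $\kappa=1$, our upper bound is three stages, and we do not know whether two always suffice. Line losses, variable voltage magnitudes and attacks that change between stages are outside the present analysis. It also remains to find the settings that maximize the residual obtainable from one device.
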